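# How Many Posterior Samples Does Universal Prediction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for universal prediction assume that a Bayesian mixture is evaluated exactly, whereas implementations often average $N$ posterior samples per round. We determine the cost of this substitution. For every countable prior, sample size $N$, horizon $T$ and error probability $\delta\le1/8$, we give the worst-case $(1-\delta)$-quantile of the regret up to absolute constants, provided the true distribution has prior weight at most $1/2$. The answer is an entropy integral of the prior. A fixed number of samples preserves the rate $T^{-1/2}$ if and only if the ordered prior weights satisfy $\sum_i w_i\sqrt{\log i}<\infty$. For the uniform prior on a finite set $\Theta$, order $\log|\Theta|$ samples are necessary and sufficient to match the exact mixture. For the Kolmogorov prior on all computable distributions, a computable sample budget preserves the rate only if it grows at least linearly in $T$.

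## 1 Introduction

A learner who predicts a stochastic sequence of unknown law can place a prior on a family of candidate laws and update it as outcomes arrive. The posterior can be turned into a prediction in several ways: (i) by averaging over it exactly (Merhav & Feder, 1998; Hutter, 2003); (ii) by following its most probable member (Poland & Hutter, 2005); (iii) by following one member drawn at random (Poland, 2008); or (iv) by averaging over $N$ random members.

Frey, Manton & Zhu (2026) prove high-probability regret bounds for option (i). Their experiments use option (iv), through the Metropolis–Hastings algorithm, and they name approximation of the exact rule as a topic for further work. We ask how large $N$ must be for a high-probability guarantee to survive. Since the Monte Carlo error is of order $N^{-1/2}$ and the target regret is of order $T^{-1/2}$, the obvious sufficient choice is $N\approx T$. We show that the correct answer ranges from a constant to order $T$, depending on the tail of the prior.

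Our contributions are these:

- We bound the regret of the sampled predictor with high probability, for every countable prior, countable alphabet and bounded loss (Theorem 3).
- We prove a matching impossibility result for each individual prior, already for binary classification (Theorem 4).
- For the family of all computable distributions, we show that a computable sample budget must be of order at least $T$, and that a constant budget yields no computable rate at all (Theorem 5).

Section 2 reviews earlier work, and Section 3 gives an overview. Section 4 states the problem formally, and Section 5 contains the main results. Section 6 applies them to particular priors, and Section 7 discusses limitations. The longer proofs are in the appendices.

## 2 Related works

**Exact mixtures.** Bounds on expected regret are due to Merhav & Feder (1998) and Hutter (2003). Frey et al. (2026) obtain the high-probability rate $(T\delta)^{-1/2}$ and show that its exponent of $\delta$ is optimal for general mismatched prediction. When the true law has positive prior weight, an exponential moment bound of Hutter & Muchnik (2007) makes the dependence on $\delta$ logarithmic. That stronger bound is our benchmark.

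**Prediction from one posterior sample.** The closest work is Poland (2008). He bounds the expected cumulative squared error of a single draw using an *entropy potential* of the prior, and discusses the sharpness of this bound. The potential is finite only when the prior has finite Shannon entropy. Our Lemma 2 builds on his idea of using posterior entropy as a potential under the true law. We apply it separately to each binary digit of the index and obtain exponential moments. This yields sharp tails for every $N$, including for priors of infinite entropy. Entropy also controls the prior-averaged regret of Thompson sampling (Russo & Van Roy, 2016).

**Posterior concentration.** A posterior can have an accurate mean while its typical members are inaccurate. Barron, Schervish & Wasserman (1999) exploit this with many wrong hypotheses whose average is correct, and our lower bounds use the same device. Sufficient conditions for concentration involve entropy or summable powers of the weights (Ghosal, Ghosh & van der Vaart, 2000; Zhang, 2006). Tempering the likelihood avoids such conditions (Zhang, 2006), but changes the predictor.

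**Approximate posteriors.** Ohn (2026) bounds the additional regret of an approximate posterior in terms of its approximation errors.

We know of no earlier characterization of regret quantiles in terms of the prior and the number of samples.

## 3 The exact and the sampled mixture predictors

Let $(P_i)_{i\in\Theta}$ be a finite or countable family with prior weights $w_1\ge w_2\ge\dots>0$. The data follow $P=P_\star$ for an unknown index $\star$. The *exact* predictor minimizes the conditional expected loss under $Q=\sum_iw_iP_i$. Its average regret $\Delta$ against the predictor that knows $P$ obeys the following bounds.

**Theorem 1** (Hutter, 2003; Frey et al., 2026). *The exact predictor has $\mathbb E\Delta=\mathcal O(T^{-1/2})$, and $\Delta\le\mathcal O((T\delta)^{-1/2})$ with probability at least $1-\delta$. The constants depend on the prior and the family only through $w_\star$.*

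The *sampled* predictor replaces the posterior average by an average of $N$ draws. Its guarantees depend on the other weights as well, as the following consequence of our results shows.

**Theorem 2.** *Fix $N$, a prior, and an index with $w_\star\le1/2$. Consider bounds on the sampled predictor that hold with probability at least $1-\delta$, uniformly over families.*

1. *For fixed $\delta\le1/8$, the bound $\mathcal O(T^{-1/2})$ holds if and only if $\sum_iw_i\sqrt{\log i}<\infty$.*
2. *The bound $\mathcal O((T\delta)^{-1/2})$ holds uniformly in $T$ and $\delta\le1/8$ if and only if $\sum_{i>n}w_i=\mathcal O(1/\log n)$.*

We derive Theorem 2 in Section 6.

## 4 Notations and technical statement of the sampled prediction problem

The alphabet $\mathcal Z$ is countable, the prediction domain is $\mathcal B$, and the loss is $\ell:\mathcal B\times\mathcal Z\to[0,1]$. We write $\ell(b,p)=\sum_zp(z)\ell(b,z)$ and assume that its minimum over $b$ is attained. Ties are broken by any fixed rule. Put $d=\min\{|\mathcal Z|,|\mathcal B|\}\in[2,\infty]$.

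The variational distance is $\|p-p'\|=\frac12\sum_z|p(z)-p'(z)|$. Logarithms are natural unless a base is shown. The symbol $\lesssim$ hides absolute constants.

Let $Z^t=(Z_1,\dots,Z_t)$. The posterior and the predictive distributions are
$$\pi_t(i)=\frac{w_iP_i(Z^t)}{Q(Z^t)},\qquad p_{i,t}=P_i(Z_t=\cdot\mid Z^{t-1}),\qquad q_t=\sum_i\pi_{t-1}(i)\,p_{i,t}.$$

**Problem 1 (Sampled prediction).** Nature draws $Z^T$ from $P_\star$. In each round $t$:

- Using fresh randomness, the learner draws $\theta_1,\dots,\theta_N$ independently from $\pi_{t-1}$ and forms $\hat q_t=\frac1N\sum_{s=1}^Np_{\theta_s,t}$.
- It predicts $B_t\in\arg\min_b\ell(b,\hat q_t)$ and then observes $Z_t$.

With $B_t^*\in\arg\min_b\ell(b,p_{\star,t})$, the average per-round regret is
$$\Delta=\frac1T\sum_{t=1}^T\big(\ell(B_t,Z_t)-\ell(B_t^*,Z_t)\big).$$

The symbols $\mathbb P$ and $\mathbb E$ refer to both the data and the samples. Let $\mathcal F_t$ be generated by the first $t$ rounds, and define
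$$v_t=\|p_{\star,t}-q_t\|,\qquad e_t=\mathbb E\Big[\sup_b|\ell(b,\hat q_t)-\ell(b,q_t)|\;\Big|\;\mathcal F_{t-1}\Big],$$
$$\rho_t=\mathbb E\big[\ell(B_t,Z_t)-\ell(B_t^*,Z_t)\mid\mathcal F_{t-1}\big]\ge0 .$$

We describe the prior through its *entropy profile*. For $\varepsilon\in(0,1)$, let
$$M(\varepsilon)=\min\Big\{n:\sum_{i>n}w_i\le\varepsilon\Big\},\qquad H(\varepsilon)=1+\lfloor\log_2M(\varepsilon)\rfloor,\qquad h(\varepsilon)=\min\Big\{1,\frac{H(\varepsilon)}T\Big\}.$$
Thus $H(\varepsilon)$ binary digits suffice to name all hypotheses outside a set of prior mass at most $\varepsilon$. The tail masses $\tau_j=\sum_{i\ge2^j}w_i$, for $j\ge0$, satisfy
$$\tau_j>\varepsilon\iff j<H(\varepsilon).\tag{1}$$

Finally, put $\eta=w_\star\delta$. For real $N\ge1$, define
$$R_1=\sqrt{\frac{\log(1/\eta)}T},\qquad R_2=\sqrt{\frac1N\min\Big\{1,\int_{\eta/N}^1\frac{h(\varepsilon)}{\varepsilon+\eta}\,d\varepsilon\Big\}},\qquad R_3=\frac1\eta\int_0^{\eta/N}\sqrt{h(\varepsilon)}\,d\varepsilon,$$
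and let $R(T,N,\eta)=\min\{1,R_1+R_2+R_3\}$.

## 5 Results for the sampled prediction problem

We begin with two known ingredients. Part (a) below adapts the martingale argument of Frey et al. (2026), and part (b) is due to Hutter & Muchnik (2007). Appendix A includes their short proofs.

**Lemma 1.**

*(a) With probability at least $1-\delta$, we have $\Delta\le\frac2T\sum_{t\le T}(v_t+e_t)+\sqrt{2\log(1/\delta)/T}$.*

*(b) $\mathbb E\exp\big(\frac12\sum_{t\le T}v_t^2\big)\le w_\star^{-1/2}$.*

It remains to control $e_t$, which is large only when the members of the posterior disagree. We measure their disagreement one digit at a time.

For an index $\theta$, let $\theta^{(j)}$ be the integer formed by its leading $j+1$ binary digits, or by all its digits if it has fewer. Given $Z^{t-1}$, consider the auxiliary experiment $\theta\sim\pi_{t-1}$, $Z\sim p_{\theta,t}$. Let
$$I_{j,t}=I\big(\theta^{(j+1)};Z\mid\theta^{(j)}\big)$$
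be the conditional mutual information in this experiment. Our main technical lemma bounds these Bayesian quantities under the true law.

**Lemma 2.** *For every $j\ge0$ and $0\le s\le T$,*
$$\mathbb E\exp\Big(\frac13\sum_{t\le T}I_{j,t}\Big)\le1+\frac{2\tau_j}{w_\star},\qquad \mathbb E\sum_{t\le T}I_{j,t}\le\frac{2\tau_j}{w_\star},\qquad \mathbb E\,\pi_s(\theta\ge2^j)\le\frac{\tau_j}{w_\star}.$$

The proof is in Appendix B. We treat the leading digits by a variance bound and the remaining digits by a first-moment bound. This gives the following theorem, proved in Appendix C.

**Theorem 3.** *In Problem 1, let $\delta\in(0,1/2]$ and $N'=\max\{1,2N/d\}$. With probability at least $1-\delta$,*
$$\Delta\le60\,R(T,N',w_\star\delta).$$

For binary alphabets or binary predictions, $N'=N$. For $N=1$, the bound does not depend on $d$.

**Remark 1.** The proof uses only two properties of the sampler given $\mathcal F_{t-1}$. Each draw has law $\pi_{t-1}$, and averaging divides variances by at least $N$. Theorem 3 therefore also covers a reversible chain of length $n$ with spectral gap at least $g\in(0,1]$, started afresh in stationarity in each round, with $N=gn/2$.

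The three terms have the following meaning. The term $R_1$ is the cost of exact prediction. An event of probability $\delta$ can multiply the weight of wrong hypotheses by $1/\delta$. After such an event, a part of the prior of mass $\varepsilon$ has odds $\varepsilon/\eta$ against the truth. If $\varepsilon\ge\eta/N$, this part is sampled regularly, and averaging reduces its effect. These parts give $R_2$. Lighter parts are sampled too rarely for averaging to help, and they give $R_3$.

None of the terms can be improved, whatever the prior.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal Z=\mathcal B=\{-1,+1\}$ and $\ell(b,z)=\mathbb 1_{b\ne z}$. For every prior, every index with $w_\star\le1/2$, all $T,N\ge1$ and every $\delta\in(0,1/8]$, there is a family $(P_i)$ for which*
$$\mathbb P\big(\Delta\ge c\,R(T,N,w_\star\delta)\big)>\delta .$$

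The proof, in Appendix D, cuts the prior into slices of geometrically decreasing mass. The members of a slice disagree with one another, although their mixture predicts exactly as the truth does. Activating the slices one after another produces $R_2$. Selecting a single slice by a lottery, which multiplies its weight, produces $R_3$.

## 6 Applying the results to particular priors

Write $\Lambda=\log(1/\eta)$. By monotone convergence, as $T\to\infty$,
$$\sqrt T\,R(T,N,\eta)\ \uparrow\ \sqrt\Lambda+\sqrt{\frac1N\int_{\eta/N}^1\frac{H(\varepsilon)}{\varepsilon+\eta}\,d\varepsilon}+\frac1\eta\int_0^{\eta/N}\sqrt{H(\varepsilon)}\,d\varepsilon.\tag{2}$$

*Proof of Theorem 2.* If $\varepsilon$ is uniform on $(0,1)$, then $M(\varepsilon)$ has law $w$. Hence (2) is finite exactly when $\sum_iw_i\sqrt{\log i}<\infty$. Part 1 now follows from Theorems 3 and 4, since $1\le N'\le N$.

By (1), the condition in part 2 is equivalent to $H(\varepsilon)=\mathcal O(1/\varepsilon)$. Under this condition, (2) is $\mathcal O(\eta^{-1/2})$. Conversely, (2) is at least $\sqrt{H(\eta/N)}/N$, so the condition is necessary. ∎

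Table 1 evaluates (2) for four priors.

| Prior | Order of $H(\varepsilon)$ for $\varepsilon\le\frac12$ | Worst-case regret quantile | Samples needed to reach order $R_1$ |
|---|---|---|---|
| uniform on $\Theta$ | $\log\lvert\Theta\rvert$ | $\sqrt{\frac\Lambda T\big(1+\frac{\log\lvert\Theta\rvert}N\big)}$ | $\log\lvert\Theta\rvert$ |
| $w_i=2^{-i}$ | $\log\log(4/\varepsilon)$ | $\sqrt{\frac\Lambda T\big(1+\frac{\log\Lambda}N\big)}$ | $\log\Lambda$ |
| $w_i\propto i^{-2}$ | $\log(1/\varepsilon)$ | $\sqrt{\frac\Lambda T\big(1+\frac\Lambda N\big)}$ | $\Lambda$ |
| $w_i\propto\frac1{i\log^2(2i)}$ | $1/\varepsilon$ | $\sqrt{\frac1T\big(\Lambda+\frac{\log(2N)}{N\eta}\big)}$ | $1/\eta$ |

*Table 1: Sharp orders for binary classification and large $T$, with $\eta=w_\star\delta$ and $\Lambda=\log(1/\eta)$.*

The last prior has infinite entropy. With one sample, its sharp rate is $(w_\star\delta T)^{-1/2}$. The dependence $\delta^{-1/2}$ in Theorem 1, which can be avoided by exact evaluation, is thus unavoidable for this sampled predictor.

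More generally, the prior $w_i\propto1/(i\log^{1+a}(2i))$ with $a>1/2$ has $H(\varepsilon)$ of order $\varepsilon^{-1/a}$. Its one-sample rate is $T^{-1/2}\eta^{-1/(2a)}$, so every exponent of $1/\delta$ in $(0,1)$ occurs.

The families in Theorem 4 are built for the given parameters. We next consider the fixed family used by Hutter (2003) and Frey et al. (2026). Let $\Theta$ be the set of programs that compute a distribution on $\{-1,+1\}^{\mathbb N}$. Let $w_\theta\propto2^{-K(\theta)}$, where $K$ is prefix Kolmogorov complexity.

**Theorem 5.** *Consider this prior with the classification loss. Suppose that at horizon $T$ the learner uses $N(T)$ samples per round, where $N(\cdot)$ is computable.*

1. *If $\inf_TN(T)/T>0$, then for every computable $P$ and $\delta\le1/2$, we have $\Delta\le\mathcal O(\sqrt{\log(1/\delta)/T})$ with probability at least $1-\delta$.*
2. *If $\inf_TN(T)/T=0$, there are a computable $P$, horizons $T_k$ and numbers $g_k\to\infty$ such that $\mathbb P(\Delta\ge g_k/\sqrt{T_k})\ge3/4$ at horizon $T_k$.*
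3. *Let $N$ be constant and let $P$ be i.i.d. with mean $1/2$. For every computable rational sequence $\epsilon(T)\to0$, we have $\mathbb P(\Delta>\epsilon(T))\ge3/4$ for infinitely many $T$.*

The proof is in Appendix E.

## 7 Limitations and future research directions

Theorem 4 is a worst case over families, and a particular family can be much easier. The Markov experiment of Frey et al. (2026), with $S$ states, memory $m$ and a uniform prior, is an example. After $n$ visits to a context, the posterior of its transition row is Dirichlet with coordinate variances summing to at most $1/(n+1)$. Hence $e_t\le\frac12\sqrt{S/(N(n+1))}$, and summing over visits gives $\frac1T\sum_te_t\le\sqrt{S^{m+1}/(NT)}$. One exact sample therefore preserves the order in $T$.

Our bounds match for binary problems, and for arbitrary alphabets when $N=1$. We have not determined the optimal dependence on $d$ when both $d$ and $N$ are large. Markov chain samplers that carry their state between rounds also remain to be analyzed.

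## Appendix A. Proof of Lemma 1

Since $B_t$ minimizes $\ell(\cdot,\hat q_t)$,
$$\ell(B_t,p_{\star,t})-\ell(B_t^*,p_{\star,t})\le2\sup_b|\ell(b,p_{\star,t})-\ell(b,\hat q_t)|.$$
Hence $\rho_t\le2(v_t+e_t)$. The regret increments lie in $[-1,1]$, so the Azuma–Hoeffding inequality gives (a).

For (b), define
$$U_t=\frac{Q(Z^t)}{w_\star P_\star(Z^t)}\ge1,\qquad U_0=\frac1{w_\star}.$$
The inequality $\sum_z\sqrt{p(z)q(z)}\le\sqrt{1-\|p-q\|^2}$ gives $\mathbb E[\sqrt{U_t}\mid\mathcal F_{t-1}]\le\sqrt{U_{t-1}}\,e^{-v_t^2/2}$. Thus $\sqrt{U_t}\exp(\frac12\sum_{s\le t}v_s^2)$ is a supermartingale, and (b) follows from $U_T\ge1$. ∎

## Appendix B. Proof of Lemma 2

For every nonnegative function $f$ of $Z^t$, summing over the support of $p_{\star,t}$ gives
$$\mathbb E[U_tf\mid\mathcal F_{t-1}]\le U_{t-1}\,\mathbb E_Q[f\mid Z^{t-1}].\tag{3}$$
Posterior probabilities are $Q$-martingales. By (3), $U_t\pi_t(\theta\ge2^j)$ is therefore a supermartingale with initial value $\tau_j/w_\star$. Since $U_t\ge1$, this proves the third claim.

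Let $G_t$ be the conditional entropy of $\theta^{(j+1)}$ given $\theta^{(j)}$ when $\theta\sim\pi_t$. If $\theta^{(j)}<2^j$, then $\theta=\theta^{(j)}$. If $\theta^{(j)}=u\ge2^j$, then $\theta^{(j+1)}\in\{u,2u,2u+1\}$. Hence
$$0\le G_t\le(\log3)\,\pi_t(\theta\ge2^j)\le2\,\pi_t(\theta\ge2^j).$$
By the definition of mutual information, $\mathbb E_Q[G_t\mid Z^{t-1}]=G_{t-1}-I_{j,t}$.

Put $\Phi_t=1+U_tG_t$. Then $1\le\Phi_t\le3U_t$ and $\Phi_0\le1+2\tau_j/w_\star$. By (3),
$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le\Phi_{t-1}-U_{t-1}I_{j,t}\le\Phi_{t-1}\,e^{-I_{j,t}/3}.$$
Summing the first inequality over $t$ and using $U_{t-1}\ge1$ proves the second claim. The whole chain shows that $\Phi_t\exp(\frac13\sum_{s\le t}I_{j,s})$ is a supermartingale, which proves the first. ∎

## Appendix C. Proof of Theorem 3

In this appendix, $R_2$ and $R_3$ are evaluated at $N'$. Put
$$n=\min\{T,H(\eta/N')\},\qquad a_j=\frac{\tau_j}\eta,\qquad J=\sum_{j=0}^{n-1}\log(1+a_j).$$
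By (1),
$$\frac JT=\frac1T\int_0^1\frac{\min\{H(\varepsilon),n\}}{\varepsilon+\eta}\,d\varepsilon\le\int_{\eta/N'}^1\frac{h(\varepsilon)}{\varepsilon+\eta}\,d\varepsilon+\frac{h(\eta/N')}{N'}.\tag{4}$$

**Information in the leading digits.** Let $X_j=\exp(\frac13\sum_tI_{j,t})-1\ge0$. Lemma 2 gives $\mathbb EX_j\le2\delta a_j$. By concavity,
$$\log(1+X_j)\le\log(1+a_j)+\frac{X_j}{1+a_j}.$$
Since $a/(1+a)\le\log(1+a)$, the sum of the last terms over $j<n$ has mean at most $2\delta J$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_{j<n}\sum_{t\le T}I_{j,t}\le27J.\tag{5}$$

**Decomposition of the sampling error.** Write $\mathbb E_\pi$ for expectation over $\theta\sim\pi_{t-1}$. Let $p^{(j)}=\mathbb E_\pi[p_{\theta,t}\mid\theta^{(j)}]$ and $p^{(\infty)}=p_{\theta,t}$, so that $p^{(0)}=q_t$. For finite $u<u'$, the chain rule and Pinsker's inequality give
$$\mathbb E_\pi\|p^{(u')}-p^{(u)}\|^2\le\frac12\sum_{u\le j<u'}I_{j,t}.\tag{6}$$
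Moreover, $p^{(u')}=p^{(u)}$ on $\{\theta<2^u\}$, also when $u'=\infty$.

Set $\tilde p=p^{(n)}$ if $n<T$, and $\tilde p=p^{(\infty)}$ if $n=T$. Define
$$S_t=\mathbb E_\pi\|\tilde p-q_t\|^2\le1,\qquad F_t=\mathbb E_\pi\|p^{(\infty)}-\tilde p\|.$$
Let $\bar p$ be the average of $\tilde p$ over the $N$ samples. The conditional mean of $\sup_b|\ell(b,\bar p)-\ell(b,q_t)|$ has three upper bounds:

- $\sqrt{S_t}$, by the triangle inequality;
- $\sqrt{|\mathcal B|S_t/N}$, by summing the variances of $\ell(b,\bar p)$ over $b$;
- $\sqrt{|\mathcal Z|S_t/N}$, because the mean of $\|\bar p-q_t\|$ is at most $\frac12\sqrt{|\mathcal Z|\sum_z\operatorname{Var}\bar p(z)}$, and $\sum_z\operatorname{Var}\tilde p(z)\le4S_t$.

The conditional mean of $\|\hat q_t-\bar p\|$ is at most $F_t$. Therefore
$$e_t\le\sqrt{2S_t/N'}+F_t.\tag{7}$$

**The case $n<T$.** On the event (5), inequality (6) gives $\sum_tS_t\le14J$.

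Let $\mathcal U=\{n,2n,4n,\dots\}\cap[1,T)$. For $u\in\mathcal U$, let $u'$ be the next element, with $u'=\infty$ for the last one. If $u'=2u$, the Cauchy–Schwarz inequality, (6) and Lemma 2 give
$$\mathbb E\sum_t\mathbb E_\pi\|p^{(u')}-p^{(u)}\|\le\sqrt{\frac{T\tau_u}{w_\star}}\sqrt{\frac{u\tau_u}{w_\star}}.$$
For the last element we have $u\ge T/2$, and the same expectation is at most $T\tau_u/w_\star\le\sqrt{2Tu}\,\tau_u/w_\star$.

By (1), $\tau_u\le\eta/N'$ for all $u\in\mathcal U$. Summing a geometric series gives
$$\sum_{u\in\mathcal U}\tau_u\sqrt u=\int_0^{\eta/N'}\sum_{u\in\mathcal U,\ u<H(\varepsilon)}\sqrt u\;d\varepsilon\le\frac{\sqrt T\,\eta R_3}{1-2^{-1/2}}.$$
Hence $\mathbb E\frac1T\sum_tF_t\le5\delta R_3$. With probability at least $1-\delta/4$, we thus have $\frac1T\sum_tF_t\le20R_3$.

**The case $n=T$.** Here $F_t=0$, and (6) gives
$$S_t\le\sum_{j<T}I_{j,t}+2\pi_{t-1}(\theta\ge2^T).$$
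By Lemma 2 and Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_t\pi_{t-1}(\theta\ge2^T)\le T\min\{1,4a_T\}\le6T\log(1+a_T)\le6J.$$
Together with (5), this gives $\sum_tS_t\le39J$.

**Conclusion.** Since $h$ is nonincreasing, $\sqrt{h(\eta/N')}/N'\le R_3$. In either case, (4) and (7) show that with probability at least $1-\delta/2$,
$$\frac1T\sum_te_t\le\sqrt{\frac2{N'}\min\Big\{1,\frac{39J}T\Big\}}+20R_3\le9R_2+29R_3.$$
By Lemma 1(b), $\sum_tv_t^2\le2\log(4/\eta)$ with probability at least $1-\delta/4$. Apply Lemma 1(a) with $\delta/4$ and take a union bound. With probability at least $1-\delta$,
$$\Delta\le3\sqrt{2\log(4/\eta)/T}+18R_2+58R_3.$$
The first term is at most $8R_1$ because $\eta\le1/2$. Since also $\Delta\le1$, the theorem follows. ∎

## Appendix D. Proof of Theorem 4

Let $\mathcal W$ be the supremum of all $y$ such that $\mathbb P(\Delta\ge y)>\delta$ for some family. We must show that $R\lesssim\mathcal W$. After two auxiliary lemmas, we establish a floor of order $T^{-1/2}$ and then treat the three terms separately.

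We identify a distribution on $\{-1,+1\}$ with its mean. The learner predicts $-1$ whenever the average of its sampled means is negative. If the true conditional mean is $\gamma>0$, then $\rho_t=\gamma\,\mathbb P(B_t=-1\mid\mathcal F_{t-1})$.

**Lemma 3.** *Let $E\in\mathcal F_{t_0}$ have positive probability, where $t_0\le2\sqrt T$, and let $\rho>0$. Suppose that at least $T/4$ rounds $t>t_0$ satisfy $\mathbb P(\rho_t<\rho\mid E)\le1/16$. Then*
$$\mathbb P\big(\Delta\ge\rho/8-5/\sqrt T\mid E\big)\ge3/4.$$

*Proof.* Condition on $E$. By Markov's inequality, with probability at least $7/8$, at least half of these rounds have $\rho_t\ge\rho$. In that case $\sum_{t>t_0}\rho_t\ge\rho T/8$.

The cumulative regret after round $t_0$ differs from $\sum_{t>t_0}\rho_t$ by a martingale of variance at most $T$. This martingale is at least $-3\sqrt T$ with probability at least $8/9$. The first $t_0$ rounds contribute at least $-2\sqrt T$. ∎

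**Lemma 4.** *Let $\bar X$ be the average of $N$ independent copies of a centered variable $X$ with $|X|\le b$ and variance $\sigma^2>0$. If $N\sigma^2\ge\kappa b^2$ with $\kappa>0$, then*
$$\mathbb P\big(\bar X<-c_\kappa\sigma/\sqrt N\big)\ge c_\kappa,\qquad c_\kappa=\frac1{16(3+1/\kappa)}.$$

*Proof.* The variable $V=\sqrt N\bar X/\sigma$ has $\mathbb EV^2=1$ and $\mathbb EV^4\le A:=3+1/\kappa$. Hölder's inequality gives $\mathbb E|V|\ge A^{-1/2}$, so the negative part satisfies $\mathbb EV^-\ge1/(2\sqrt A)$. By the Paley–Zygmund inequality, $\mathbb P(V^->1/(4\sqrt A))\ge1/(16A)$. ∎

**A floor of order $T^{-1/2}$.** Let $P_\star$ be i.i.d. with small mean $\gamma>0$, and let every other $P_i$ be i.i.d. with mean $-N\gamma$. The learner predicts $-1$ unless all samples equal $\star$.

As $\gamma\to0$, the law of $T\Delta$ tends to that of a sum $V$ of $T$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1-w_\star^N\ge1/2$. We have $\mathbb EV^2\ge T/2$ and $\mathbb EV^4\le3(\mathbb EV^2)^2$. Symmetry and the Paley–Zygmund inequality give $\mathbb P(V\ge\sqrt T/4)\ge49/384>1/8$. Thus
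$$\mathcal W\ge\frac1{4\sqrt T}.\tag{8}$$
This settles $T<16$, so assume $T\ge16$ from now on.

If Lemma 3 applies with $\mathbb P(E)=2\delta$, then $\mathcal W\ge\rho/8-5/\sqrt T$. Together with (8), this gives
$$\rho\le168\,\mathcal W.\tag{9}$$

**The first term.** If $\eta>2^{-16}$, then $R_1\le4/\sqrt T$ and (8) suffices. Otherwise put $\gamma=\frac14\min\{1,R_1\}$ and $E=\{Z_1=+1\}$. Under $P_\star$, let $E$ have probability $2\delta$, and let the later symbols be i.i.d. with mean $\gamma$. Under every other $P_i$, let $E$ be certain, and let the later symbols be i.i.d. with mean $-\gamma$.

On $E$, the posterior odds $O_t$ of $\star$ satisfy $O_1\le4\eta$. Each later round multiplies their expectation by $(1+3\gamma^2)/(1-\gamma^2)\le1+6\gamma^2$. Hence $\mathbb E[O_t\mid E]\le4\sqrt\eta$ and $\mathbb P(O_t>1/4\mid E)\le1/16$.

When $O_{t-1}\le1/4$, Markov's inequality shows that, with probability at least $1/2$, fewer than half of the samples equal $\star$. Then $\rho_t\ge\gamma/2$. By (9),
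$$\min\{1,R_1\}\lesssim\mathcal W.\tag{10}$$

**Slicing the prior.** For $r\ge1$, let $k_r=\max\{0,\,Th(2^{-r})-4\}$, which is an integer.

**Lemma 5.** *For the indices $r$ with $k_r\ge1$, there are measures $\mu_r$ on $\Theta\setminus\{\star\}$ and maps $s_r:\operatorname{supp}\mu_r\to\{-1,+1\}^{k_r}$ with the following properties: $\sum_r\mu_r\le w$, the measure $\mu_r$ has mass $2^{-r-3}$, and its image under $s_r$ is uniform.*

*Proof.* The function $g(y)=\sum_{i\ne\star}\min\{w_i,y\}$ is continuous and nondecreasing, with $g(0)=0$ and $g(1)\ge1/2$. Let $y_r$ be the least solution of $g(y_r)=2^{-r-1}$. For $i\ne\star$, put
$$\nu_r(i)=\min\{w_i,y_r\}-\min\{w_i,y_{r+1}\}.$$
Then $\sum_r\nu_r\le w$, and $\nu_r$ has mass $2^{-r-2}$ and atoms of size at most $y_r$.

Suppose $k_r\ge1$. Then $M:=M(2^{-r})\ge2^{k_r+3}$. For $y=2^{-r}/M$, we claim that $\sum_i\min\{w_i,y\}\ge2^{-r}$. If $w_M\ge y$, the first $M$ terms suffice. Otherwise the terms with $i\ge M$ suffice, by minimality of $M$. Hence $g(y)\ge2^{-r}-y\ge2^{-r-1}$, and so $y_r\le y\le b:=2^{-r-3-k_r}$.

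The mass of $\nu_r$ equals $2^{k_r}\cdot2b$. We can therefore greedily select $2^{k_r}$ disjoint sets, each of $\nu_r$-mass in $[b,2b)$. Scale $\nu_r$ down to mass $b$ on each set, discard the rest, and label the sets by distinct sign vectors. ∎

Put $\alpha_r=2^{-r-4}/\eta$ and $\phi_r=\min\{1,\alpha_r\}$, and define
$$\Sigma_2=\sum_{r:\,2^{-r}>\eta/(2N)}\phi_rk_r,\qquad \Sigma_3=\sum_{r:\,2^{-r}<\eta/N}\alpha_r\sqrt{k_r}.$$
On $[2^{-r},2^{-r+1})$ we have $Th\le k_r+4$, and the integral of $1/(\varepsilon+\eta)$ over this interval is at most $16\phi_r$. The integral in $R_2$ is thus at most $(16\Sigma_2+4\log(1+1/\eta))/T$. Using also $\sqrt{k_r+4}\le\sqrt{k_r}+2$, we obtain
$$R_2\le4\sqrt{\frac{\min\{1,\Sigma_2/T\}}N}+3\min\{1,R_1\},\qquad R_3\le\frac{16\Sigma_3+2}{\sqrt T}.\tag{11}$$

In both remaining constructions, we choose a finite set $\mathcal R$ of slices and distributions $P_{r,i}$, called *components*. For $i\ne\star$, we define $P_i$ by
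$$w_iP_i=\sum_{r\in\mathcal R}\mu_r(i)P_{r,i}+\Big(w_i-\sum_{r\in\mathcal R}\mu_r(i)\Big)P_-,$$
where $P_-$ always emits $-1$. The *weight* of a component after round $t$ is $\mu_r(i)P_{r,i}(Z^t)/(w_\star P_\star(Z^t))$. On this scale, the truth has weight $1$.

**Epochs and stages.** An *epoch* of length $m$ and bias $\gamma\in(0,1/2]$ consists of $m$ rounds in which the truth emits independent symbols of mean $\gamma$. Put $x=1/(8\sqrt m)$. Numbering the rounds within the epoch, let
$$Y_0=0,\qquad Y_s=Y_{s-1}+x(Z_s-\gamma)\,\mathbb 1_{|Y_{s-1}|\le1/2}.$$
This is a martingale with $|Y_s|\le3/4$ and $\mathbb EY_s^2\le1/64$. Call round $s$ *active* if $|Y_{s-1}|\le1/2$. Each round is active with probability at least $15/16$.

The epoch law with sign $\zeta\in\{-1,+1\}$ has density $1+\zeta Y_m$ with respect to the truth. In an active round, its conditional mean minus $\gamma$ equals
$$\frac{\zeta x(1-\gamma^2)}{1+\zeta Y_{s-1}},\tag{12}$$
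whose absolute value lies in $[x/2,2x]$.

*Stage $r$* consists of $k_r$ consecutive epochs. In epoch $e$, the component $P_{r,i}$ uses the $e$-th sign of $s_r(i)$. The likelihood ratios of the epochs multiply, and the sign vectors are uniform under $\mu_r$. Therefore:

- the total weight of slice $r$ is constant during its stage;
- the components with current sign $\zeta$ carry the fraction $(1+\zeta Y_{s-1})/2$ of that weight;
- the weighted average of the deviations (12) is zero.

**The second term.** Assume $\Sigma_2>0$ and put $\xi=\frac14\min\{1,\Sigma_2/T\}$. Let $\mathcal R$ consist of the indices in the sum $\Sigma_2$ with $k_r\ge1$ and $\phi_r\ge\xi$. The values $\phi_r<\xi$ decrease geometrically and $k_r\le T$, so the omitted indices contribute at most $2\xi T\le\Sigma_2/2$.

Give stage $r$ the epoch length $m_r=\lfloor\phi_r/\xi\rfloor\ge\phi_r/(2\xi)$. Then $\sum_{r\in\mathcal R}k_rm_r\ge T$. All epochs have the bias
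$$\gamma=\frac{c_\kappa}{40}\sqrt{\frac\xi N},\qquad\kappa=\frac1{3072}.$$

Let $E=\{Z_1=+1\}$ have probability $2\delta$ under the truth and probability $1$ under each $P_{r,i}$. After round 1, run the stages in increasing order of $r$. Follow each stage by a separator round in which the truth emits $+1$ with certainty. The component $P_{r,i}$ follows the truth from round 2 until stage $r$, uses its signs in that stage, and emits $-1$ from the next separator onward. Truncate the schedule at time $T$. At least $(T-1)/2\ge T/4$ rounds belong to epochs.

Consider an active round of stage $r$, on $E$. Earlier slices and $P_-$ have weight zero. Slice $r$ has weight $2^{-r-3}/(2\delta w_\star)=\alpha_r$. Later slices have total weight at most $\alpha_r$, and they predict $\gamma$.

Let $X_i$ be the conditional mean of $P_i$ minus $\gamma$. Under the posterior, $X_i$ is centered and $|X_i|\le2x$. For $i\ne\star$, let $u_i$ be the total weight of its components, and let $u_i'$ be the part in slice $r$. By (12), $|X_i|\ge xu_i'/(2u_i)$ whenever $u_i>0$. By the Cauchy–Schwarz inequality, the posterior variance satisfies
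$$\sigma^2\ge\frac{x^2}{4(1+2\alpha_r)}\sum_{i\ne\star}\frac{(u_i')^2}{u_i}\ge\frac{x^2\alpha_r}{8(1+2\alpha_r)}\ge\frac{x^2\phi_r}{24}\ge\frac{\xi}{1600}.$$
Since $\phi_r\ge1/(32N)$, we also have $N\sigma^2\ge\kappa(2x)^2$. By Lemma 4, the learner predicts $-1$ with probability at least $c_\kappa$. Thus $\rho_t\ge c_\kappa\gamma$ in every active round, and (9) gives
$$\sqrt{\min\{1,\Sigma_2/T\}/N}\lesssim\mathcal W.\tag{13}$$

**The third term.** By (8), we may assume $\Sigma_3\ge1$. The values $\alpha_r$ occurring in $\Sigma_3$ sum to at most $1/(8N)$. Put $t_0=\lceil\sqrt T\rceil$. Among the first $t_0$ indices of that sum, let $\mathcal R$ contain those with $\sqrt{k_r}\ge N\Sigma_3$. The omitted indices contribute at most $2^{-t_0}\sqrt T/8+\Sigma_3/8$. Hence
$$\Sigma':=\sum_{r\in\mathcal R}\alpha_r\sqrt{k_r}\in[3\Sigma_3/4,\ \Sigma_3].$$

Assign distinct words of length $t_0$ to the indices $r\in\mathcal R$, avoiding the word $(-1,\dots,-1)$. With probability $2\delta\alpha_r\sqrt{k_r}/\Sigma'$, the truth emits word $r$ and then runs stage $r$, with epoch length $\lceil T/k_r\rceil$ and bias $\gamma=x/(4N)$. With the remaining probability $1-2\delta$, it follows $P_-$. The component $P_{r,i}$ emits word $r$ with certainty and then uses its signs. Let $E$ be the event that one of the assigned words appears.

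After word $r$, only the truth and slice $r$ survive. The weight of the slice is
$$\beta=\Sigma'/\sqrt{k_r}\le1/N.$$
All $T-t_0\ge T/4$ remaining rounds belong to epochs, and $x\ge\frac1{12}\sqrt{k_r/T}$.

In an active round, the hypotheses with sign $-1$ have weight at least $\beta/4$. The probability that one sample is such a hypothesis and all the others equal $\star$ is at least
$$N\,\frac\beta4\,(1+\beta)^{-N}\ge\frac{N\beta}{4e}.$$
On that event, the average sampled mean is at most $\gamma-x/(2N)<0$. Hence $\rho_t\ge\beta x/(16e)\ge\Sigma'/(192e\sqrt T)$, and (9) gives
$$\Sigma_3/\sqrt T\lesssim\mathcal W.\tag{14}$$

Combining (8), (10), (11), (13) and (14) yields $R\lesssim\mathcal W$. ∎

## Appendix E. Proof of Theorem 5

Part 1 follows from Theorem 3, since $R_2\le N^{-1/2}$ and $R_3\le1/N$.

**Posterior mass of deterministic hypotheses.** Let $T_0=0$, and let $(T_k)_{k\ge1}$ be computable with $T_k\ge\max\{2^k,2T_{k-1}\}$. Let $P$ have independent symbols with mean $\gamma_k\in(0,1/2]$ in the rounds $(T_{k-1},T_k]$, where $(\gamma_k)$ is computable. Let $\star$ be a program for $P$.

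For a word $y$ of length $T_k$, consider the distribution that emits $y$ and then $+1$ forever. A program for it can be computed from $y$. The numbers $k^{-2}P(y)$ are computable and summable over all $k$ and $y$. By the coding theorem (Li & Vitányi, 2008), $2^{-K(\cdot)}$ dominates every computable summable nonnegative function up to a constant factor. So this program has prior weight at least $c_0k^{-2}P(y)$, where $c_0>0$ does not depend on $k$ or $y$.

Fix $t\le T_k$ and sum over the words extending $(Z^{t-1},-1)$. Their programs have total prior weight at least $c_0k^{-2}P(Z^{t-1})/4$. By Markov's inequality, $Q(Z^{t-1})\le32P(Z^{t-1})$ with probability at least $31/32$. On this event,
$$\pi_{t-1}\{\theta:p_{\theta,t}(-1)=1\}\ge c_1k^{-2},\qquad c_1=c_0/128.\tag{15}$$

**Some value $N_0$ is taken infinitely often.** Choose $T_k$ by search so that $N(T_k)=N_0$, and let $\gamma_k=1/2$. On the event (15), all samples predict $-1$ with probability at least $(c_1k^{-2})^{N_0}$. Lemma 3 with $t_0=0$ shows that, at horizon $T_k$ and with probability at least $3/4$,
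$$\Delta\ge\tfrac1{16}(c_1k^{-2})^{N_0}-5\cdot2^{-k/2}.$$
This proves part 2 in the present case. For part 3, we additionally require $\epsilon(T_k)\le2^{-k}$ in the search.

**The budget tends to infinity.** Since $\inf_TN(T)/T=0$, we can choose $T_k$ by search so that $N_k:=N(T_k)$ satisfies $k^2\le N_k\le T_k/k^6$. Put $\gamma_k=1/(2k^2\sqrt{N_k})$, and let $m_t$ be the mean of $q_t$.

By Lemma 1(b) and Jensen's inequality, $\mathbb E\sum_tv_t^2\le\log(1/w_\star)$. Therefore
$$\sum_{T_{k-1}<t\le T_k}\mathbb P(|m_t-\gamma_k|>\gamma_k)\le\frac{4\log(1/w_\star)}{\gamma_k^2}\le\frac{16\,T_k\log(1/w_\star)}{k^2}.$$
For large $k$, at least $T_k/4$ of these rounds thus satisfy both (15) and $0\le m_t\le2\gamma_k$ with probability at least $15/16$.

When both hold, a sampled mean minus $m_t$ is centered, is bounded by $2$, and has variance $\sigma^2\ge c_1k^{-2}$. Lemma 4 applies with $\kappa=c_1/4$. For large $k$ we have $c_\kappa\sigma/\sqrt{N_k}\ge2\gamma_k$, so the learner predicts $-1$ with probability at least $c_\kappa$. Hence
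$$\rho_t\ge c_\kappa\gamma_k\ge\frac{c_\kappa k}{2\sqrt{T_k}}.$$
For all large $k$, Lemma 3 now gives part 2 with $g_k=c_\kappa k/16-5$. ∎
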